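# The Exact Delay Limit of Attitude and Position Estimation with a Frozen Predictor Is Half a Turn

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictive observer of Senejohnny and Namvar estimates attitude and position from landmark measurements delayed by a known constant $D$. Its predictor is frozen: after start-up, it does not use the gyro readings of the last $D$ seconds. This paper determines how much delay an additive correction with this property can tolerate when the angular velocity is arbitrary up to a bound $\Omega$. For noise-free measurements of landmarks not in a hyperplane, in any dimension $n\ge2$, a frozen observer that converges for all such motions exists if and only if $\Omega D<\pi$. Below this limit, a cosine kernel gives global exponential convergence. At or above it, a sequence of quarter turns defeats every frozen observer, even a nonlinear or time-varying one. The best convergence rate is found asymptotically as $\Omega D\to0$ and $\Omega D\to\pi$, and exactly in the limit of large dimension. For isotropic weights, exact margins are also derived for the standard observer, and for the original predictive observer when the body does not turn during start-up. Both are below $\pi/2$ for every gain.

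## I. INTRODUCTION

A vehicle that locates itself from landmarks usually receives its gyro readings at once and its camera measurements late. An observer integrates the former and adds a correction computed from the latter. While a measurement is being processed, the estimation error rotates in the body frame, so the correction may point the wrong way when it arrives.

Senejohnny and Namvar [1] treated this problem in the plane by adapting the predictor of Krstic and Smyshlyaev [2]. They obtained a sufficient bound on the delay that depends on the landmark configuration. Their predictor has an unusual feature. It uses the transition matrices $\Phi(x,0)$, $0\le x\le D$, of the first delay interval at all later times, and so never learns how the body has turned since the latest image was taken. We ask how much delay can be compensated without that information.

When the recent gyro readings are used in the prediction, the length of the delay is no obstacle. See Khosravian et al. [3] and Yi et al. [4, Remark 7], and Delama et al. [5] for unknown delays. Without those readings, the question is one of robustness to a time-varying perturbation. The closest work we know is that of Karafyllis and Krstic [6], who showed in discrete time that predictors become sensitive to such perturbations as the delay grows, and that redesign helps. Sharp limits over all feedback laws, for a different class of uncertainty, go back to Xie and Guo [7]. For a constant spin, the standard observer reduces to a scalar delay equation with a known stability region [8]. These works do not give the exact limit under time-varying rotation.

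This paper shows that the limit is $\Omega D=\pi$, and that replacing the kernel in [1] by a cosine reaches every delay below it. We also compute exact margins for the two observers compared in [1], under the start-up and weighting assumptions stated below. The new kernel more than doubles them, whatever their gains. The results hold on $SE(3)$ as well as $SE(2)$, and the thresholds do not depend on the landmark geometry. The same limit governs the stabilization of $\dot x=S(t)x+u(t-D)$, with $S$ skew-symmetric, by arbitrary causal feedback.

Section II states the problem. Section III gives the margins of the existing observers, and Section IV gives the design, the limit and the rates. Sections V and VI treat implementation and an example, and Section VII concludes. Proofs are in the Appendix.

## II. PROBLEM STATEMENT AND PRELIMINARIES

Let $n\ge2$ and $\Omega,D>0$. As in [1], the attitude $\mathcal R\in SO(n)$, position $\mathcal P\in\mathbb R^n$ and landmark readings satisfy
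$$\dot{\mathcal R}=-S(t)\mathcal R,\qquad \dot{\mathcal P}=-S(t)\mathcal P+v(t),\qquad q_i=\mathcal Rp_i-\mathcal P .$$
A motion is *admissible* if $S$ is measurable and skew-symmetric with spectral norm $\|S(t)\|\le\Omega$. For $n=2,3$, this means that the angular speed is at most $\Omega$. The known landmarks $p_i$ do not lie in a hyperplane.

### A. Embedding $SE(n)$ into the Euclidean Space

Stacking $\mathcal P$ and the columns of $\mathcal R$ into $X$ gives
$$\dot X=A(t)X+B(t),\qquad Y(t)=CX(t-D)\quad(t\ge D).$$
Here $A=-I_{n+1}\otimes S$, $B=(v,0,\dots,0)$ and $C=C_0\otimes I_n$. The matrix $C_0$ has rows $[-1,\ p_i^\top]$ and full column rank. The transition matrix $\Phi$ of $A$ is orthogonal.

We use isotropic weights $\Sigma=\Sigma_0\otimes I_n>0$ and write $Q=C^\top\Sigma C$, which commutes with $A$. The observers have the form
$$\dot{\hat X}=A\hat X+B+U,$$
where the correction $U$ is locally integrable and vanishes on $[0,D)$, before the first measurement arrives. The error $\tilde X=X-\hat X$ obeys
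$$\dot{\tilde X}=A\tilde X-U.\tag{1}$$

### B. Preliminaries

**Definition 1.** An observer is *frozen* if, for fixed initial conditions and fixed $v$, any two admissible motions that agree on $[0,\max\{D,t-D\}]$ produce the same $U$ on $[0,t]$.

Every causal function of the residual $Y(t)-C\hat X(t-D)=C\tilde X(t-D)$ gives a frozen observer. The correction may also use old gyro readings and those of the start-up interval $[0,D]$. It need not be linear, continuous or time-invariant.

**Definition 2.** An observer is *convergent* if $\tilde X(t)\to0$ for every admissible motion and initial error. It has *rate* $\lambda$ if $\|\tilde X(t)\|\le Me^{-\lambda t}\|\tilde X(0)\|$, with one constant $M$ for all of them.

## III. PREDICTOR OBSERVER

For a scalar kernel $g\in C^1[0,D]$ and a gain $\varepsilon>0$, consider
$$\begin{aligned}
U(t)&=P^{-1}(t)C^\top\Sigma\,\big(Y(t)-\hat Y(t)\big),\qquad t\ge D,\\
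\hat Y(t)&=C\hat X(t-D)+C\int_0^Dg(x)U(t-x)\,dx,\\
\dot P&=-\varepsilon P-A^\top P-PA+Q,\qquad P(0)>0 .
\end{aligned}\tag{2}$$
The choice $g=0$ is the standard observer considered in [1]. The choice $g=1$ is the predictive observer of [1] for a body that does not turn on $[0,D]$. The last equation has the solution
$$P(t)=e^{-\varepsilon t}\Phi(t,0)P(0)\Phi^\top(t,0)+(1-e^{-\varepsilon t})Q/\varepsilon .\tag{3}$$
If $P(0)=P_0\otimes I_n$, as in the simulations of [1], then $P(t)$ is independent of the motion. In that case (2) is frozen, and so is the observer of [1] with any start-up motion.

For a real parameter $c$, define
$$F(s)=\frac1\varepsilon+\int_0^Dg(x)e^{-sx}dx,\qquad \Delta(s)=sF(s)+e^{-sD},$$
$$\Psi=|\Delta|^2+2c\operatorname{Re}(\Delta\bar F)-\Omega^2|F|^2 .$$
The following is a circle-criterion argument [9]. The parameter $c$ plays the role of the real-uncertainty scaling in [10].

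**Lemma 1.** *Let $\lambda\ge0$. Suppose that $\Delta$ has no zero in $\operatorname{Re}s\ge-\lambda$ and that, for some $c$, $\Psi>0$ on $\operatorname{Re}s=-\lambda$. Then (2) has a rate greater than $\lambda$ for every $P(0)>0$.*

Such criteria are usually only sufficient. For the two existing observers, this one is exact.

**Theorem 1.** *For $g=0$ and $g=1$, the observer (2) is convergent for every $P(0)>0$ if and only if, respectively,*

1. *$(\Omega+\varepsilon)D<\pi/2$;*
2. *$\Omega D<\mu:=\nu_*/(1-\cos\nu_*)$, where $\nu_*\in(\pi/2,\pi)$ solves $-\nu_*\cot\nu_*=\varepsilon D$.*

*Convergence is then exponential. Otherwise it fails for $P(0)=Q/\varepsilon$ and a body that does not turn on $[0,D]$ and has constant angular velocity afterwards.*

**Remark 1.** Since $1-\cos\nu>2\nu/\pi$ on $(\pi/2,\pi)$, we have $\mu<\pi/2$. The value $\pi/2$ is approached as $\varepsilon\to0$ or $\varepsilon\to\infty$, and the minimum of $\mu$ is about $1.380$. Thus the constant kernel permits high gain, but it does not pass a quarter turn per delay.

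## IV. OBSERVER SYNTHESIS

Given a desired rate $\lambda\ge0$ and $c\in\mathbb R$, set
$$b=c-\lambda,\qquad \kappa=\Omega^2+2b\lambda+\lambda^2,$$
and let $h$ solve
$$h''+\kappa h=0,\qquad h(0)=1,\qquad h'(0)=b.\tag{4}$$
While $h>0$, the function $p=b-h'/h$ satisfies $p(0)=0$ and $p'=\Pi(p)$, where
$$\Pi(p)=(p-b)^2+\kappa=(p-c)^2+2\lambda p+\Omega^2 .$$
The first positive zero of $h$ is therefore the blow-up time
$$\tau(\lambda,c)=\int_0^\infty\frac{dp}{\Pi(p)} .$$
Kernels generated by a Hamiltonian equation such as (4) are familiar from $H_\infty$ dead-time compensation [11].

**Theorem 2.** *If $D<\tau(\lambda,c)$, then (2) with*
$$g(x)=e^{\lambda(D-x)}h(D-x),\qquad \varepsilon>e^{-\lambda D}\,\frac{\sqrt{\Omega^2+c^2}-h'(D)}{h(D)^2}\tag{5}$$
*has a rate greater than $\lambda$. In particular, whenever $\Omega D<\pi$, it converges globally and exponentially with*
$$g(x)=\frac{\cos\big(\Omega(x-D/2)\big)}{\cos(\Omega D/2)},\qquad \varepsilon>\Omega\cot\frac{\pi-\Omega D}{4}.\tag{6}$$

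No frozen observer goes further.

**Theorem 3.** *Let $\Omega D\ge\pi$. Take any frozen observer, any $t_0\ge D$, and any admissible motion on $[0,t_0]$ with $\tilde X(t_0)\ne0$. Then the motion has an admissible continuation for which $\limsup_{t\to\infty}\|\tilde X(t)\|>0$. Consequently, a convergent frozen observer exists if and only if $\Omega D<\pi$.*

**Remark 2.** After a short initial turn, the continuation consists of quarter turns to the left or right in a fixed plane. If $\Omega D>\pi$, these can have a smooth profile. If $\Omega D=\pi$, the heading is the phase of a minimum-shift keying signal [12].

The next theorem describes the best rate below the limit.

**Theorem 4.** *Let $\theta=\Omega D<\pi$, and let $\lambda_n^*$ be the supremum of the rates of frozen observers in dimension $n$. The equation $\max_c\tau(\Lambda,c)=D$ has a unique solution $\Lambda>0$, and*
$$\Lambda\le\lambda_n^*\le\inf_{0<T\le D/2}\frac{-\ln\sin\Omega T}{D-T},\qquad \lim_{n\to\infty}\lambda_n^*=\Lambda .\tag{7}$$
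*Uniformly in $n\ge2$,*
$$D\lambda_n^*=\begin{cases}\tfrac14(\pi-\theta)^2+O\big((\pi-\theta)^3\big),&\theta\uparrow\pi,\\[2pt] \ln(1/\theta)+\ln\ln(1/\theta)+O(1),&\theta\downarrow0.\end{cases}$$

Thus the kernels (5) approach the best rate that can be guaranteed independently of the dimension.

## V. OBSERVER IMPLEMENTATION

With $P(0)=Q/\varepsilon$, the gain is constant and (2) becomes
$$U(t)=\varepsilon\Big[Q^{-1}C^\top\Sigma\,Y(t)-\hat X(t-D)-\int_0^Dg(x)U(t-x)\,dx\Big].\tag{8}$$
The same scalar filter acts on each coordinate. No transition matrix is evaluated, so the commutativity assumption that confines [1] to the plane is not needed.

In estimation, freezing the predictor is a design choice. With an input delay, the same restriction is forced by causality.

**Corollary 1.** *Consider $\dot x=S(t)x+u(t-D)$ in $\mathbb R^n$, $n\ge2$, with $u=0$ on $[-D,0)$. A causal feedback that gives $x(t)\to0$ for every $x(0)$ and every admissible $S$ exists if and only if $\Omega D<\pi$. Necessity holds even if the controller measures the past and present values of $S$. For sufficiency, one may use (6) and*
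$$u(t)=-\varepsilon\Big[x(t)+\int_0^Dg(y)u(t-y)\,dy\Big].$$

*Proof.* Put $U(t)=-u(t-D)$ and reverse the sign of $S$. The plant becomes one block of (1), causality implies the property in Definition 1, and the displayed feedback becomes one block of (8). The law (8) decouples the blocks, and the proof of Theorem 3 uses only one. ∎

## VI. NUMERICAL EXAMPLE: WHEELED MOBILE ROBOT

The robot in [1] has angular speed at most $\Omega=2$ rad/s. Evaluating the formulas above gives the following limits.

| Observer | Gain | Supremum of tolerable delays |
|---|---|---|
| $g=0$ | $\varepsilon=0.6$ | 0.604 s |
| $g=1$ | $\varepsilon=0.6$ | 0.732 s |
| $g=0$ or $g=1$ | optimized | 0.785 s |
| cosine kernel | as in (6) | 1.571 s |

The simulations in [1] tolerate more delay than the first three rows allow. They concern one sinusoidal motion, whereas the table concerns all admissible motions.

For $D=1$ s, condition (6) holds when $\varepsilon\ge6.82$. Since $\tau(0.32,\,3.42)\approx1.001$ and $-2\ln\sin1<0.346$, the best rate lies between $0.32$ and $0.346\ \mathrm{s}^{-1}$.

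## VII. CONCLUSIONS

An additive correction that ignores the latest gyro readings can compensate a landmark delay for all admissible motions exactly when $\Omega D<\pi$. The zero and constant kernels stop short of a quarter turn, while a cosine kernel covers the whole range. For fixed $n$, the optimal rate has been bounded and its two asymptotic regimes identified. Its exact value remains open.

## VIII. APPENDIX

### A. Proof of Lemma 1

Integration by parts gives $\Delta=s/\varepsilon+O(1)$ in any fixed right half-plane. Hence $G=F/\Delta$ is $O(1/|s|)$ there at infinity. By compactness, there are $\lambda'>\lambda$ and $\delta>0$ such that $\Delta$ has no zero in $\operatorname{Re}s\ge-\lambda'$ and
$$1+2c\operatorname{Re}G-\Omega^2|G|^2\ge\delta\quad\text{on }\operatorname{Re}s=-\lambda'.\tag{9}$$
Write $\langle y,z\rangle_T=\int_0^Te^{2\lambda't}y^\top z\,dt$. Constants $K$ may change from line to line, but do not depend on $T$, the motion or the initial error.

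By (3), $P^{-1}$ is bounded and $Q^{-1}P=\varepsilon^{-1}I+\Theta(t)$ with $\Theta(t)\to0$, both uniformly in the motion. Gronwall's inequality gives a uniform exponential bound on $\tilde X$ and $U$. Put $w=A\tilde X$ and $d=-\Theta U$, and extend all signals by zero to negative times. Then
$$\dot{\tilde X}=w-U,\qquad \varepsilon^{-1}U(t)+\int_0^Dg(x)U(t-x)\,dx=\tilde X(t-D)+d(t)$$
for $t\ge0$. Taking Laplace transforms gives
$$\Delta\,\mathcal L\tilde X=F\,\big(\tilde X(0)+\mathcal Lw\big)-\mathcal Ld,\qquad \Delta\,\mathcal LU=e^{-sD}\big(\tilde X(0)+\mathcal Lw\big)+s\,\mathcal Ld.\tag{10}$$
Let $N_T=\|\tilde X(0)\|+\|d\|_T$. By (10), $\tilde X=Gw+f$, where $G$ acts as a bounded causal operator, and
$$\|f\|_T\le KN_T,\qquad \|U\|_T\le K(\|w\|_T+N_T).$$

Apply Parseval's identity and (9) to $w1_{[0,T]}$. By causality,
$$\delta\|w\|_T^2\le\|w\|_T^2+2c\langle w,Gw\rangle_T-\Omega^2\|Gw\|_T^2 .$$
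Substitute $Gw=\tilde X-f$, and use $w^\top\tilde X=0$ and $\|w\|\le\Omega\|\tilde X\|$. The right side is at most $K(\|w\|_T+\|f\|_T)\|f\|_T$. Thus $\|w\|_T\le KN_T$, and
$$\|\tilde X\|_T+\|U\|_T\le K\big(\|\tilde X(0)\|+\|\Theta U\|_T\big).$$

Choose $T_0$ with $K\|\Theta(t)\|\le1/2$ for $t\ge T_0$. The part of $\Theta U$ after $T_0$ is absorbed on the left, and the earlier part is controlled by the Gronwall bound. So $\|\tilde X\|_T+\|U\|_T\le K\|\tilde X(0)\|$. Finally,
$$e^{2\lambda'T}\|\tilde X(T)\|^2=\|\tilde X(0)\|^2+2\lambda'\|\tilde X\|_T^2-2\langle\tilde X,U\rangle_T\le K\|\tilde X(0)\|^2 .\qquad∎$$

### B. Proof of Theorem 1

Rescale time so that $D=1$, and put $\eta=1/\varepsilon$. For sufficiency, it is enough to show that $\Delta$ has no zero in $\operatorname{Re}s\ge0$ and that $\Psi(i\nu)\ge0$ at the critical value of $\Omega$. Indeed, decreasing $\Omega$ strictly increases $\Psi$ where $F\neq0$, while $\Psi(i\nu)=1$ where $F=0$.

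*Sufficiency for $g=0$.* The function $\varepsilon\Delta=s+\varepsilon e^{-s}$ has no zero in $\operatorname{Re}s\ge0$ if and only if $\varepsilon<\pi/2$ [13]. For $\Omega=\pi/2-\varepsilon$ and $c=\Omega/\varepsilon$,
$$\varepsilon^2\Psi(i\nu)=\Big(1-\frac{2\varepsilon}\pi\Big)\Big(\nu^2-\frac{\pi^2}4+\pi\cos\nu\Big)+\frac{2\varepsilon}\pi\Big(\nu^2+\frac{\pi^2}4-\pi\nu\sin\nu\Big).$$
The first function of $\nu$ is even and vanishes at $\pi/2$. For $\nu>0$, its derivative $2\nu-\pi\sin\nu$ has the sign of $\nu-\pi/2$, so the function is nonnegative. The second is at least $(|\nu|-\pi/2)^2$.

*Sufficiency for $g=1$.* Here $\Delta=1+\eta s$. Put
$$\rho=(1+\eta^2\nu^2)^{-1/2},\qquad \psi=\nu+\arctan\eta\nu,$$
and let $f(\nu)=\nu^2\Psi(i\nu)$ with $\Omega=\mu$. Since $F/\Delta=(1-\rho e^{-i\psi})/(i\nu)$,
$$\rho^2f=\nu^2+2c\nu\rho\sin\psi-\mu^2(1+\rho^2-2\rho\cos\psi).\tag{11}$$
At $\nu_*$ we have $\psi_*=\pi$ and $\mu=\nu_*/(1+\rho_*)$, so $f(\nu_*)=0$. Using $\rho'=-\rho(1-\rho^2)/\nu$, we also get $f'(\nu_*)=0$ by choosing
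$$c=\frac{1+\rho_*-\rho_*^2}{\rho_*\psi_*'}.$$
Now $1\le\psi_*'=1+\eta\rho_*^2\le1+1/(2\nu_*)<4/3$. Together with $\sqrt{1+y^2}\ge(4+3y)/5$ and Remark 1, this gives
$$c\rho_*\le\tfrac54,\qquad c\ge0.6+0.7\eta,\qquad \mu^2<\tfrac52 .\tag{12}$$
For $\nu\ge\nu_1:=\sqrt{20}$ we have $\rho\le\rho_*$. Then (11), (12) and the Cauchy–Schwarz inequality yield
$$\rho^2f\ge\nu^2-5-\tfrac52\sqrt{\nu^2+4}>0 .$$

On $[-\nu_1,\nu_1]$ we count zeros. Put $a_1=2c\eta$ and $a_2=2c-2\eta\mu^2$. Expanding (11) shows that $f$ is an even quartic polynomial plus $(a_1\nu^2+2\mu^2)\cos\nu+a_2\nu\sin\nu$. Therefore $f^{(5)}=\beta(\nu)\sin\nu$, where
$$\beta(\nu)=(10a_1+a_2)\,\nu\cot\nu+a_1(20-\nu^2)+5a_2-2\mu^2 .$$
By (12),
$$10a_1+6a_2-2\mu^2\ge14\eta^2-9.6\eta+2.2>0 .$$
As $a_1>0$, this also gives $10a_1+a_2>0$.

On $(0,\pi)$, therefore, $\beta$ has negative derivative and falls from a positive value to $-\infty$. On $(\pi,\nu_1]$ we have $\nu\cot\nu\ge1$, because the first positive root of $\tan\nu=\nu$ is $4.493\ldots>\nu_1$. Hence $\beta>0$ there. Also $f^{(5)}(\pi)=-\pi(10a_1+a_2)<0$. So the odd function $f^{(5)}$ has exactly three zeros in $[-\nu_1,\nu_1]$, all simple, and is negative between the largest one and $\nu_1$.

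Suppose that $f<0$ somewhere in $(0,\nu_1)$. Then $f$ has a zero of odd multiplicity in that interval. It is even and has multiple zeros at $0$ and $\pm\nu_*$, so it has at least eight zeros in $(-\nu_1,\nu_1)$, counted with multiplicity.

If a smooth function is positive at a point to the right of $m\ge1$ of its zeros, then its derivative is positive at an earlier point to the right of $m-1$ of its own zeros. This follows from the mean value theorem and Rolle's theorem. Starting from $f(\nu_1)>0$, five applications make $f^{(5)}$ positive to the right of three zeros within $(-\nu_1,\nu_1)$. This is a contradiction, so $f\ge0$.

*Necessity.* Take $P(0)=Q/\varepsilon$. Identify a plane in $\mathbb R^n$ with $\mathbb C$, and let one block $z$ of the error start at $z_0\ne0$ in that plane. Let the body start to spin at time $1$, so that this block of $w$ is $i\omega z1_{t\ge1}$. By (10),
$$(\Delta-i\omega F)\,\mathcal Lz=z_0F\,\Big[1-i\omega\frac{1-e^{-s}}s\Big].$$
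When the stated condition fails, $\Delta-i\omega F$ has a zero $s_0\ne0$ with $\operatorname{Re}s_0\ge0$ for an admissible $\omega$:

- For $g=0$ and $\varepsilon<\pi/2$, take $\omega=\pi/2-\varepsilon$ and $s_0=i\pi/2$.
- For $g=0$ and $\varepsilon\ge\pi/2$, take $\omega=0$ and use [13].
- For $g=1$, take $\omega=\mu$ and $s_0=i\nu_*$.

At this zero, $(s_0-i\omega)F=-e^{-s_0}\ne0$. The square bracket equals $(s_0-i\omega)(1-i\omega\eta)/s_0$ for $g=0$, and $-\eta(s_0-i\omega)$ for $g=1$. Hence $\mathcal Lz$ has a pole at $s_0$, which is impossible if $z(t)\to0$. ∎

### C. Proof of Theorem 2

For $0\le L\le D$ and $\eta>0$, define
$$f(\zeta)=\eta+\int_0^Lh(L-x)e^{-\zeta x}dx,\qquad E=e^{-\zeta L},\qquad \chi=(\zeta-\lambda)f+E .$$
When $L=D$, $\eta=\eta_1:=e^{-\lambda D}/\varepsilon$ and $s=\zeta-\lambda$, we have $F=e^{\lambda D}f$ and $\Delta=e^{\lambda D}\chi$.

Two integrations by parts in which we use (4) give
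$$(\zeta^2+\kappa)f+(\zeta-b)E=\eta(\zeta^2+\kappa)+\zeta h(L)-h'(L).$$
Set $\zeta=i\nu$ and $k=\kappa-\nu^2$. Take squared moduli, use the conservation law
$$h'^2+\kappa h^2=b^2+\kappa=\Omega^2+c^2,\tag{13}$$
and divide by $k$. The result, which extends to $k=0$ by continuity, is
$$1-k|f|^2-2\operatorname{Re}\big((\zeta-b)E\bar f\big)=h(L)^2+2\eta h'(L)-k\eta^2 .$$
Expanding $\chi$ identifies the left side, and we obtain
$$|\chi|^2+2c\operatorname{Re}(\chi\bar f)-\Omega^2|f|^2=q(L,\eta)+\eta^2\nu^2,\tag{14}$$
where $q(L,\eta)=h(L)^2+2\eta h'(L)-\kappa\eta^2$.

By (13), the gain condition (5) says that $1/\eta_1$ exceeds both roots of $h(D)^2y^2+2h'(D)y-\kappa$. Thus $q(D,\eta)>0$ for $0<\eta\le\eta_1$. In particular, $\Psi>0$ on $\operatorname{Re}s=-\lambda$.

Since $h>0$ on $[0,D]$, we can choose $0<\eta_0\le\eta_1$ with $\lambda\eta_0<1$ and $q(L,\eta_0)>0$ for all $L\in[0,D]$. Move $(L,\eta)$ along segments from $(0,\eta_0)$ to $(D,\eta_0)$ and then to $(D,\eta_1)$. Along this path, (14) excludes imaginary zeros of $\chi$. Moreover, $\chi=\eta\zeta+O(1)$ uniformly in $\operatorname{Re}\zeta\ge0$. By the argument principle, the number of zeros in that half-plane is constant. At the start, the only zero of $\chi$ is $\lambda-1/\eta_0<0$. Lemma 1 therefore applies.

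For (6), take $\lambda=0$ and $c=\Omega\tan(\Omega D/2)$. Then $h$ is the cosine in (6), which is positive on $[0,D]$, and $h(D)=1$, $h'(D)=-c$. The gain bound becomes
$$\Omega\big(\sec(\Omega D/2)+\tan(\Omega D/2)\big)=\Omega\cot\frac{\pi-\Omega D}4 .\qquad∎$$

### D. Proof of Theorem 3

We give a construction valid for all $\Omega$ and $D$. Let $0<T\le D/2$, and choose a $C^1$ turn profile $\varphi$ on $[0,T]$ with
$$\varphi(0)=0,\qquad \varphi(T)=\alpha\in(0,\pi/2],\qquad 0\le\varphi'\le\Omega .$$
Pick a nonzero block of $\tilde X(t_0)$ and a plane containing it, identified with $\mathbb C$. Let $z$ and $u$ be the orthogonal projections onto this plane of that block of $\tilde X$ and of $-U$. For rotations in the plane,
$$\dot z=i\omega(t)z+u .$$

Put $t_j=t_0+j(D-T)$. For $j\ge1$, let $\omega=\sigma_j\varphi'(t-t_j)$ on $[t_j,t_j+T]$, where $\sigma_j=\pm1$, and let $\omega=0$ from then until $t_{j+1}$. Define
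$$m_j=z(t_j)\sin\alpha+\int_0^T\sin\big(\alpha-\varphi(x)\big)\,u(t_j+x)\,dx .$$
Since $t_{j+1}+T=t_j+D$, the motion up to $t_j$ determines $u$ up to $t_{j+1}+T$, for every $j\ge0$. For $j\ge1$, variation of constants gives
$$z(t_{j+1})=e^{i\sigma_j\alpha}z(t_j)+\int_0^Te^{i\sigma_j(\alpha-\varphi(x))}u(t_j+x)\,dx+\int_{t_j+T}^{t_{j+1}}u\,dt .$$
The part of this expression that is odd in $\sigma_j$ is $i\sigma_jm_j$. Hence
$$m_{j+1}=i\sigma_jm_j\sin\alpha+b_j,$$
where neither $m_j$ nor $b_j$ depends on $\sigma_j$ or later signs. We can therefore choose the signs successively so that $|m_{j+1}|\ge|m_j|\sin\alpha$.

On $[t_0,t_1]$, take $\omega=\pm\Omega$ for a short time $t'$ and zero afterwards. The two resulting values of $z(t_1)$ differ by
$$2i\Omega t'z(t_0)+o(t'),\tag{15}$$
while $u$ on $[t_0,t_1+T]$ depends on neither $t'$ nor the sign. For small $t'$, one of the two choices gives $m_1\ne0$.

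Finally, integrating the derivative of $z(t_j+x)\sin(\alpha-\varphi(x))$ over $[0,T]$ yields
$$m_j=\int_0^T\varphi'(x)\,e^{-i\sigma_j(\alpha-\varphi(x))}z(t_j+x)\,dx .$$
Along the single motion just constructed, it follows that
$$\max_{[t_j,\,t_j+T]}\|\tilde X\|\ge\frac{|m_1|}{\alpha}(\sin\alpha)^{j-1}\qquad(j\ge1).\tag{16}$$

If $\Omega D\ge\pi$, we may take $T=D/2$ and $\alpha=\pi/2$, which proves the first assertion. The equivalence follows from Theorem 2 and the case $t_0=D$, since $\|\tilde X(D)\|=\|\tilde X(0)\|$. ∎

### E. Proof of Theorem 4

*The bounds.* Let $\lambda>0$. We have $\tau\le1/|c|$ for $c<0$, and $\tau\le\pi/\sqrt\kappa$ for $\kappa>0$. So $\tau\to0$ as $|c|\to\infty$, locally uniformly in $(\lambda,\Omega)$. Thus $\max_c\tau$ is attained, is continuous in $(\lambda,\Omega)$, and decreases strictly in $\lambda$.

As $\lambda\downarrow0$, it increases to $\sup_c\tau(0,c)=\pi/\Omega$. As $\lambda\to\infty$, it tends to zero, because
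$$\tau\le\int_0^1\frac{dp}{2\lambda p+\Omega^2}+\frac\pi{\sqrt{2\lambda}} .$$
Hence $\Lambda$ exists, is unique, and depends continuously on $\Omega$. Theorem 2 gives $\lambda_n^*\ge\Lambda$. Inequality (16), with $t_0=D$ and $\varphi(x)=\Omega x$, gives the upper bound in (7).

*The asymptotics.* Take $D=1$. Let $\delta=\pi-\theta$ be small, and choose $b=2\pi/\delta$ and $\lambda=(1-\delta)\delta^2/4$. Then $0<\kappa\le(\pi-\delta/2)^2$, and
$$\tau=\frac{\pi-\arctan(\sqrt\kappa/b)}{\sqrt\kappa}>\frac\pi{\sqrt\kappa}-\frac1b>1 .$$
So this rate is achieved. The upper bound with $T=1/2$ is $-2\ln\cos(\delta/2)=\delta^2/4+O(\delta^4)$.

For small $\theta$, put $\ell=\ln(1/\theta)$, $c=0$ and $\lambda=\ell+\ln\ell$. From $\Pi(p)\le(p+2\lambda)(p+\theta^2/(2\lambda))$ we get $\tau\ge\lambda^{-1}\ln(2\lambda/\theta)>1$. The upper bound with $T=1/\ell$ is $\ell+\ln\ell+1+o(1)$.

*Large dimension.* Fix $0<\Omega'<\Omega$ and use $\Omega'$ in the definitions of $\kappa$, $\Pi$ and $\tau$. Let $\lambda=\Lambda(\Omega')$, and let $c$ maximize $\tau(\lambda,\cdot)$. Then $h>0$ on $[0,D)$ and $h(D)=0$.

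Stationarity in $c$ gives $\int_0^\infty(p-c)\Pi^{-2}dp=0$. Since $\Pi'=2(p-c)+2\lambda$, it follows that $2\lambda\int_0^\infty\Pi^{-2}dp=1/\Pi(0)$. By (13), $h^2\Pi(p)=\Pi(0)$, and $dx=dp/\Pi$. Hence
$$\int_0^Dh^2dx=\frac1{2\lambda},\qquad \int_0^Dh'^2dx=-b+\frac\kappa{2\lambda}=\frac{\Omega'^2+\lambda^2}{2\lambda}.\tag{17}$$

Let $T=D/n$ and $a_l=h(lT)$. Put $a=(a_0,\dots,a_{n-1})$, $a^+=(a_1,\dots,a_n)$ and $r=\|a\|/\|a^+\|$, and let $\gamma$ be the angle between $a$ and $a^+$. Then
$$r^2-1=\frac1{\|a^+\|^2},\qquad \frac{\|a-a^+\|^2}{\|a^+\|^2}=(r-1)^2+4r\sin^2\frac\gamma2 .$$
By (17) and convergence of Riemann sums, $(r-1)/T\to\lambda$ and $\gamma/T\to\Omega'$ as $n\to\infty$. For large $n$, there is therefore a skew-symmetric $J$ with $\|J\|=\gamma/T\le\Omega$ and $e^{JT}a=ra^+$.

Take any frozen observer and a block $z\in\mathbb R^n$ of its error with $z(0)\ne0$, so that $\dot z=-Sz+u$. Put $t_j=D+jT$, and let $\sigma_j$, $j\in\mathbb Z$, be independent fair signs. Set $S=0$ on $[0,D]$. On $[t_0,t_1)$, make the short turn of (15) with sign $\sigma_0$, giving distinct values $z^\pm$ of $z(t_1)$.

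Choose an orthonormal basis $(e_j)$, indexed modulo $n$, with $e_0$ parallel to $z^+-z^-$. Let $O_j$ be the orthogonal matrix with columns $\sigma_{j-l}e_{j-l}$, $l=0,\dots,n-1$. On $[t_j,t_{j+1})$, $j\ge1$, define
$$S=-O_jJO_j^\top,\qquad \xi(t)=r^jO_je^{J(t-t_j)}a .$$
Every realization of this motion is admissible, and $\frac d{dt}(\xi^\top z)=\xi^\top u$ inside each interval.

By Definition 1, $u$ on $[t_j,t_{j+1})$ depends only on signs $\sigma_k$ with $k\le j-n$. It is thus independent of $O_j$, which has mean zero, and so $\mathbb E[\xi^\top u]=0$. Because $a_0=1$ and $a_n=0$, the jump of $\xi$ at $t_{j+1}$ is $r^{j+1}\sigma_{j+1}e_{j+1}$. This has mean zero and is independent of $z(t_{j+1})$. All these expectations are finite sums, and we conclude that for $j\ge1$,
$$\mathbb E\big[\xi(t_j)^\top z(t_j)\big]=\mathbb E\big[\xi(t_1)^\top z(t_1)\big]=\tfrac12ra_1\,e_0^\top(z^+-z^-)\ne0 .$$
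Since $\|\xi(t_j)\|=r^j\|a\|$, the observer cannot have a rate above $T^{-1}\ln r$. Hence $\limsup_n\lambda_n^*\le\Lambda(\Omega')$. Letting $\Omega'\uparrow\Omega$ completes the proof. ∎

## REFERENCES

[1] D. Senejohnny and M. Namvar, "A predictor-based attitude and position estimation for rigid bodies moving in planar space by using delayed landmark measurements," arXiv:1604.08927, 2016.

[2] M. Krstic and A. Smyshlyaev, "Backstepping boundary control for first-order hyperbolic PDEs and application to systems with actuator and sensor delays," *Systems & Control Letters*, vol. 57, 2008.

[3] A. Khosravian, J. Trumpf, R. Mahony, and T. Hamel, "State estimation for invariant systems on Lie groups with delayed output measurements," *Automatica*, vol. 68, 2016.

[4] B. Yi, L. Wang, and I. R. Manchester, "Attitude estimation from vector measurements: Necessary and sufficient conditions and convergent observer design," arXiv:2206.13058, 2022.

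[5] G. Delama, M. Scheiber, Y. Ge, T. Hamel, S. Weiss, and R. Mahony, "Galilean state estimation for inertial navigation systems with unknown time delay," arXiv:2605.13266, 2026.

[6] I. Karafyllis and M. Krstic, "Robust predictor feedback for discrete-time systems with input delays," *International Journal of Control*, vol. 86, 2013.

[7] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Transactions on Automatic Control*, vol. 45, 2000.

[8] R. Kapica and R. Zawiski, "Conditions for asymptotic stability of first order scalar differential-difference equation with complex coefficients," *Archives of Control Sciences*, vol. 33, 2023.

[9] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Parts I and II," *IEEE Transactions on Automatic Control*, vol. 11, 1966.

[10] M. K. H. Fan, A. L. Tits, and J. C. Doyle, "Robustness in the presence of mixed parametric uncertainty and unmodeled dynamics," *IEEE Transactions on Automatic Control*, vol. 36, 1991.

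[11] G. Meinsma and H. Zwart, "On $H_\infty$ control for dead-time systems," *IEEE Transactions on Automatic Control*, vol. 45, 2000.

[12] S. Pasupathy, "Minimum shift keying: A spectrally efficient modulation," *IEEE Communications Magazine*, vol. 17, 1979.

[13] N. D. Hayes, "Roots of the transcendental equation associated with a certain difference-differential equation," *Journal of the London Mathematical Society*, vol. 25, 1950.
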